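\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\SVD}{SVD}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathbb O}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}{\mathrm{av}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of Uniform Recovery of Latent Euclidean Embeddings from Relational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational data can be displayed by placing the objects in a Euclidean space so that strongly related objects are close. Chen, Chen and Zhang (2026) proved that a two-stage spectral procedure recovers all the latent positions simultaneously, for both unipartite and bipartite data. We give a short proof of this result. One identity for the truncated singular value decomposition replaces four separate perturbation analyses. In the bipartite case, we rotate the fitted parameter as close as possible to the truth. Its error is then orthogonal to the unidentified directions, and the geometry of the constraint set need not be studied. The guarantees for the first stage are also proved in full, with one convexity argument giving the entrywise bounds for every link function. The estimator is unchanged. Fewer assumptions are needed, and for nonlinear links the exponent in the convergence rate is doubled.
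\end{abstract}

\noindent\textbf{Keywords:} relational data, multidimensional unfolding, latent space model, Procrustes alignment, entrywise error

\section{Introduction}\label{sec:intro}

Networks, ratings and votes record relations among the objects of one set, or between the objects of two sets. A distance-based latent space model assigns to each object a point of $\R^K$ and lets the mean response decrease with the squared distance. Anyone reading a plot of the fitted points looks at individual objects, so an error bound should hold for all of them at once.

\citet{ccz}, hereafter CCZ, proved such a bound. They estimate a low-rank signal matrix and then convert it into a configuration. Their main result says that an entrywise error $\xi$ in the signal causes an error of order $\xi$ in every position, multiplied in the bipartite case by a condition number (their Theorems 3 and 4). Combined with their analysis of the first stage (Theorems 1 and 2), it gives a rate for the whole procedure (Corollary 3). Their proof, the only one we know, uses fourteen lemmas. Most of its length comes from three places.

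\begin{enumerate}
\item \textbf{Singular vectors.} Row-wise perturbation bounds are derived four times: for the identity link, for a final rank truncation, and for each of the two recovery procedures. The bipartite argument matches singular vectors one by one, using Wedin's theorem and gaps between the singular values.
\item \textbf{The constraint set.} The bipartite estimator removes rotations by a diagonality constraint. To show that the loss grows on the resulting curved set, CCZ compute its tangent space, bound from below the angle between this space and the null space of a Jacobian, and correct for curvature. This needs a second family of eigenvalue gaps.
\item \textbf{Estimating equations.} The refinement stage is analyzed by a second-order expansion, separate bounds on its terms and an existence theorem for roots of nonlinear systems.
\end{enumerate}

We avoid all three. The leading singular vectors of a perturbed matrix are a linear image of the true ones plus a small term, and orthonormality forces the linear map to be almost a rotation (Lemma~\ref{lem:svd}). The loss is invariant under rotations, so we may leave the constraint set and rotate the fitted parameter to the point nearest the truth. There the error is exactly orthogonal to the null space of the Jacobian. Finally, each estimating equation asks for the minimum of a convex function, so it suffices to bound one gradient (Lemma~\ref{lem:refine}).

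We prove all four theorems and all three corollaries of CCZ, and keep their numbering. Each statement below implies its counterpart, and no result of CCZ is assumed. A reader who wants only the bipartite recovery theorem, Theorem~\ref{thm:bi}, will find its entire proof in Appendices~\ref{app:svd} and~\ref{app:bi}.

\subsection{Related Literature}

Recovering two point sets from their cross distances is the unfolding problem. Double centering reduces it to finding a linear map and a shift \citep{schonemann}, and \citet{cyz} bounded the average error in a probabilistic version. For a single point set, \citet{ajp} gave perturbation bounds for classical scaling and \citet{va} studied random noise. The model, the estimators and the identifiability conditions used here are those of CCZ. We also keep their arguments for the existence and localization of the bipartite minimizer and for the truncation bias, and their description of the rotational null directions. Measuring the error after an optimal rotation is a standard device in low-rank optimization; see \citet{tu}.

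Row-wise perturbation of singular vectors is treated in general by \citet{fwz} and \citet{ctp}. Our Lemma~\ref{lem:svd} covers only a bounded, strong signal of fixed rank. Its proof is in the spirit of the rotation-matrix identities of factor analysis \citep{bai,baing}. Its last step, rounding an almost orthogonal matrix to an orthogonal one, also occurs in the unipartite proof of CCZ.

The refinement stage is due to \citet{chenli}. They observed that a likelihood estimator fixed by refinement inherits its entrywise accuracy, and we apply the same observation to the truncated SVD. Locating a minimizer by convexity is classical \citep{hp}. The spectral stage and its analysis by piecewise constant approximation come from \citet{chatterjee}. We bound its error through rank rather than nuclear norm, as \citet{xu} did for graphons, and the improved exponent is Xu's exponent for Lipschitz kernels. \citet{hg} obtain sharper rates for a different procedure, assuming exponential-family responses and analytic links.

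\subsection{Notation}

The dimension $K\ge1$ is fixed, $J\le N=J^{O(1)}$, and all statements are for large $J$. Implied constants do not depend on $N$, $J$ or on row and column indices. We write $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{2\to\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest row norm. For an $N\times J$ matrix, $\|A\|_\av=\|A\|_F/\sqrt{NJ}$. For matrices,
\[
A=B+O(\epsilon)\quad\text{means}\quad\|A-B\|_{\max}\lesssim\epsilon .
\]
The orthogonal group is $\OO_k$, and $\cP_{[a,b]}$ clips each entry to $[a,b]$. With $\mathbf J_n=I_n-\one\one^\top/n$, put $A_c=\frac12\mathbf J_NA\mathbf J_J$, so that $\|A_c\|_{\max}\le2\|A\|_{\max}$.

The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\SVD_k(A)$ is its rank-$k$ truncation. If a matrix with $n$ rows has compact SVD $U\Sigma V^\top$, its \emph{standard factors} are $X=\sqrt n\,U$ and $W=V\Sigma/\sqrt n$. Thus the matrix equals $XW^\top$, and $X^\top X=nI$. We use Weyl's inequality $|\sigma_l(A+E)-\sigma_l(A)|\le\|E\|$, its analogue for eigenvalues of symmetric matrices, and the Eckart--Young inequality $\sum_{l>k}\sigma_l(A)^2\le\|A-B\|_F^2$ for $\rank B\le k$.

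Sections~\ref{sec:model} and~\ref{sec:methods} recall the model and the estimators. Section~\ref{sec:theory} states the results, Section~\ref{sec:discussion} comments on them, and the appendices give the proofs.

\section{Distance-Based Latent Space Models}\label{sec:model}

The data form an $N\times J$ matrix $Y=(y_{ij})$. Its observed entries satisfy $\EE y_{ij}=f(m^*_{ij})$ for a known increasing link $f$. The signal $M^*=(m_{ij}^*)$ is determined by a drift $\tau_0$ and by fixed points $\theta_u^*\in\R^K$, which are the rows of the configuration $\Theta^*$. An estimate is judged by
\[
d_c(\wh\Theta,\Theta^*)=\min_{Q\in\OO_K,\ b\in\R^K}\|\wh\Theta-\one b^\top-\Theta^*Q\|_{2\to\infty}.
\]

\subsection{Unipartite Model}

Here $J=N$ and $m_{ij}^*=\tau_0-\|\theta_i^*-\theta_j^*\|^2$ for all $i,j$. The entries $y_{ij}$ with $i<j$ are observed and independent, and we set $y_{ji}=y_{ij}$ and $y_{ii}=0$. Put $\Theta_1^*=\Theta_2^*=\Theta^*$.

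\subsection{Bipartite Model}

Here $m_{ij}^*=\tau_0-\|\theta_i^*-\theta_{N+j}^*\|^2$, and all entries are observed and independent. The first $N$ rows of $\Theta^*$ form $\Theta_1^*$ and the other $J$ form $\Theta_2^*$. In either model, expanding the square gives
\begin{equation}\label{eq:center}
\rank M^*\le K+2,\qquad M_c^*=(\mathbf J_N\Theta_1^*)(\mathbf J_J\Theta_2^*)^\top .
\end{equation}

\section{Estimation Methods}\label{sec:methods}

These are the procedures of CCZ. As in their paper, $C$ is a sufficiently large fixed constant.

\subsection{Refined Spectral Denoising}\label{sec:rsd}

For $f(x)=x$, the output is $\wh M=\wh M^{\SVD}=\cP_{[-C,C]}(\SVD_{K+2}(Y))$.

Otherwise, choose levels $a_{NJ}<b_{NJ}$ and put $R=b_{NJ}-a_{NJ}$ and $\bar Y=\cP_{[a_{NJ},b_{NJ}]}(Y)-a_{NJ}\one\one^\top$. Let $\wt r$ be the larger of $K+2$ and the number of singular values of $\bar Y$ that are at least $1.01R\sqrt N$. The spectral estimate is
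\[
\wh M^{\SVD}=f^{-1}\bigl(\cP_{[f(-C),f(C)]}(\SVD_{\wt r}(\bar Y)+a_{NJ}\one\one^\top)\bigr).
\]

An initial estimate $M^{\rm init}$ is refined as follows. Let $\wh V$ hold its $K+2$ leading right singular vectors. Project each row of $\sqrt J\,\wh V$ onto the ball of radius $C$, obtaining a matrix $\wh\cA$ with rows $\wh\alpha_j$. Then solve, in this order,
\begin{equation}\label{eq:refine}
\sum_j\{y_{ij}-f(\wh\alpha_j^\top\wt\beta_i)\}\wh\alpha_j=0\ \ \text{for each }i,
\qquad
\sum_i\{y_{ij}-f(\wt\alpha_j^\top\wt\beta_i)\}\wt\beta_i=0\ \ \text{for each }j,
\end{equation}
omitting the terms with $i=j$ for unipartite data. Let $\wt\cB$ and $\wt\cA$ have rows $\wt\beta_i$ and $\wt\alpha_j$. The refined estimate $\wh M^{\rm ref}$ is $\wt\cB\wt\cA^\top$ for bipartite data and $\SVD_{K+2}\{(\wt\cB\wt\cA^\top+\wt\cA\wt\cB^\top)/2\}$ for unipartite data. For a nonlinear link, the output $\wh M$ is the refinement of $\wh M^{\SVD}$.

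\subsection{Configuration Recovery}\label{sec:cr}

For unipartite data, $\wh\Theta$ has columns $(\wh\lambda_k)_+^{1/2}\wh u_k$, where $\wh\lambda_1,\dots,\wh\lambda_K$ are the largest eigenvalues of $\wh M_c$ and $\wh u_1,\dots,\wh u_K$ are corresponding orthonormal eigenvectors.

For bipartite data, let $Z=\binom XW$ with $X\in\R^{N\times K}$ and $W\in\R^{J\times K}$. Regard $\gamma=(\tau,F,b)$, with $F\in\R^{K\times K}$ invertible and $b\in\R^K$, as a vector in $\R^{K^2+K+1}$. Define
\[
\Theta(\gamma;Z)=\begin{pmatrix}XF\\WF^{-\top}+\one b^\top\end{pmatrix},
\qquad
M(\gamma;Z)_{ij}=\tau-\|\theta_i-\theta_{N+j}\|^2,
\]
where the $\theta_u$ are the rows of $\Theta(\gamma;Z)$. Let $\wh Z$ consist of the standard factors of $\SVD_K(\wh M_c)$, with any choice of signs. The estimate is $\wh\Theta=\Theta(\wh\gamma;\wh Z)$, where
\begin{equation}\label{eq:opt}
\wh\gamma\in\argmin_{\gamma\in\Gamma}\|M(\gamma;\wh Z)-\wh M\|_\av ,
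\end{equation}
\[
\Gamma=\{\gamma:\ \|\gamma\|\le C,\ \det F\ne0,\ F^\top F\text{ is diagonal with non-increasing entries}\}.
\]

Let $Z^*$ consist of the standard factors of $M_c^*$. If $\one^\top\Theta_1^*=0$ and $M_c^*$ has rank $K$, then by \eqref{eq:center} there is a $\gamma_0=(\tau_0,F_0,b_0)$ with $\Theta(\gamma_0;Z^*)=\Theta^*$ and $M(\gamma_0;Z^*)=M^*$. The group $\OO_K$ acts on parameters by the linear isometries $\gamma Q=(\tau,FQ,Q^\top b)$, and
\begin{equation}\label{eq:action}
\Theta(\gamma Q;Z)=\Theta(\gamma;Z)Q,\qquad M(\gamma Q;Z)=M(\gamma;Z).
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Signal Matrix Estimation}

\begin{assumption}\label{as:1}\leavevmode
\begin{enumerate}
\item[1.1.] $\max_u\|\theta_u^*\|\le C$ and $\|M^*\|_{\max}\le C$.
\item[1.2.] The variables $y_{ij}-f(m_{ij}^*)$ have uniformly bounded sub-exponential norms.
\item[1.3.] $f$ is continuously differentiable and $f'>0$ on $\R$.
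\item[1.4.] $\sigma_{K+2}(M^*)\gtrsim\sqrt{NJ}$.
\end{enumerate}
\end{assumption}

CCZ also assume that $f$ is twice continuously differentiable and that the singular vectors of $M^*$ are incoherent. Throughout, $\eta=\sqrt{(\log J)/J}$.

\begin{theorem}\label{thm:svd}\leavevmode
\begin{enumerate}
\item \textbf{(Identity link)} Under Assumptions 1.1 and 1.2, $\|\wh M^{\SVD}-M^*\|_\av=O_p(J^{-1/2})$. If Assumption 1.4 also holds, then $\|\wh M^{\SVD}-M^*\|_{\max}=O_p(\eta)$.
\item \textbf{(Nonlinear link)} Let Assumptions 1.1 and 1.3 hold, and let the truncation levels be deterministic with $R\le\sqrt J$. For unipartite data, let $f(\tau_0)\in[a_{NN},b_{NN}]$. Denote by $r$ the maximum of $|\EE\cP_{[a_{NJ},b_{NJ}]}(y_{ij})-f(m_{ij}^*)|$ over the observed entries. Then
\[
\|\wh M^{\SVD}-M^*\|_\av=O_p(\min\{\delta,R\}+r),\qquad\delta=(R^2/J)^{1/(K+2)}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:trunc}
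Let $f$ be nonlinear and let Assumptions 1.1--1.3 hold. Let $\mathcal Y$ be the union of the supports of the responses, with $\inf\mathcal Y<\sup\mathcal Y$. For a large enough constant $\kappa$, take $a_{NJ}=\max\{\inf\mathcal Y,-\kappa\log J\}$ and $b_{NJ}=\min\{\sup\mathcal Y,\kappa\log J\}$. For unipartite data, assume $f(\tau_0)\in[a_{NN},b_{NN}]$. Then $\|\wh M^{\SVD}-M^*\|_\av=O_p(\delta_{NJ})$, where
\[
\delta_{NJ}=\{(\log J)^2/J\}^{1/(K+2)}.
\]
If $\mathcal Y$ is uniformly bounded, one may take $\delta_{NJ}=J^{-1/(K+2)}$.
\end{corollary}

\begin{theorem}\label{thm:refine}
Let Assumption~\ref{as:1} hold, and let $\|M^{\rm init}-M^*\|_\av=O_p(e_{NJ})$ for a deterministic $e_{NJ}=o(1)$. With probability tending to one, each equation in \eqref{eq:refine} has exactly one solution. Moreover, $\|\wh M^{\rm ref}-M^*\|_{\max}=O_p(e_{NJ}+\eta)$.
\end{theorem}

\begin{corollary}\label{cor:signal}
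Let Assumption~\ref{as:1} hold. For the identity link put $\delta_{NJ}=\eta$. For a nonlinear link adopt the conditions and the rate $\delta_{NJ}$ of Corollary~\ref{cor:trunc}. Then the output of Section~\ref{sec:rsd} satisfies $\|\wh M-M^*\|_{\max}=O_p(\delta_{NJ})$.
\end{corollary}

\begin{remark}
For the identity link these are the rates of CCZ. In Theorem~\ref{thm:svd}(2), their bound on the squared error is $R\{(R+r)^2/J\}^{1/(K+2)}+r(R+r)$, which is at least $\min\{\delta,R\}^2+r^2$. In Theorem~\ref{thm:refine}, they require $J^{-1/2}\lesssim e_{NJ}\ll(\log NJ)^{-2}$ and obtain $e_{NJ}(\log NJ)^2$, which then dominates $e_{NJ}+\eta$. Their rate $\delta_{NJ}$ for nonlinear links is $J^{-1/(2K+4)}$ times a power of $\log J$.
\end{remark}

\subsection{Configuration Recovery}

The next two theorems are deterministic. They apply to any $\wh M$ with $\|\wh M-M^*\|_{\max}\le\xi=o(1)$.

\begin{theorem}\label{thm:uni}
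In the unipartite model, let Assumption 1.1 hold, with $\one^\top\Theta^*=0$ and $\sigma_K(\Theta^*)\gtrsim\sqrt N$. If $\wh M$ is symmetric, then $d_c(\wh\Theta,\Theta^*)\lesssim\xi$.
\end{theorem}

For the bipartite model, let $p=(K+1)(K+2)/2$, and let $D$ be the Jacobian at $\gamma_0$ of the map $\gamma\mapsto M(\gamma;Z^*)\in\R^{NJ}$.

\begin{assumption}\label{as:2}
For some positive sequences $q_{NJ}$, $\rho_{NJ}$ and $c_{NJ}$:
\begin{enumerate}
\item[2.1.] $\one^\top\Theta_1^*=0$, $\sigma_K(M_c^*)\gtrsim\sqrt{NJ}$ and $\gamma_0\in\Gamma$.
\item[2.2.] $\sigma_p(D)\gtrsim q_{NJ}$.
\item[2.3.] $\|M(\gamma;Z^*)-M^*\|_\av^2\gtrsim c_{NJ}$, uniformly over the $\gamma\in\Gamma$ that satisfy $\|\gamma-\gamma_0Q\|\ge\rho_{NJ}$ for every diagonal sign matrix $Q$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:bi}
Let Assumptions 1.1 and~\ref{as:2} hold, with $\xi^2=o(c_{NJ})$ and $\rho_{NJ}=o(q_{NJ}/\sqrt{NJ})$. Then the minimum in \eqref{eq:opt} is attained, and every minimizer satisfies
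\[
d_c\bigl(\Theta(\wh\gamma;\wh Z),\Theta^*\bigr)\lesssim\frac{\sqrt{NJ}}{q_{NJ}}\,\xi .
\]
\end{theorem}

\begin{remark}
CCZ further require gaps of order $\sqrt{NJ}$ between the nonzero singular values of $M_c^*$, and convergence of $N^{-1}\Theta_1^{*\top}\Theta_1^*$ to a diagonal matrix with distinct positive entries. Neither is needed here. In particular, the row objects may have equal spread in all directions.
\end{remark}

\begin{corollary}\label{cor:main}
Let $\wh M$ and $\delta_{NJ}$ be as in Corollary~\ref{cor:signal}, under its conditions. For unipartite data with $\Theta^*$ as in Theorem~\ref{thm:uni}, $d_c(\wh\Theta,\Theta^*)=O_p(\delta_{NJ})$. For bipartite data satisfying Assumption~\ref{as:2}, with $\delta_{NJ}^2=o(c_{NJ})$ and $\rho_{NJ}=o(q_{NJ}/\sqrt{NJ})$,
\[
d_c(\wh\Theta,\Theta^*)=O_p\Bigl(\frac{\sqrt{NJ}}{q_{NJ}}\,\delta_{NJ}\Bigr).
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

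The configuration is defined only up to rigid motions. Both families of gaps in the original proof serve to single out coordinate axes, and they become unnecessary once the proof is free to rotate. The diagonality constraint enters our argument only through the fact that $F^\top F$ is unchanged when $F$ is multiplied on the left by an orthogonal matrix.

As in CCZ, the identifiability conditions 2.2 and 2.3 are hypotheses, and the bipartite bound concerns a global minimizer. We do not claim that the rate for nonlinear links is optimal. By Theorem~\ref{thm:refine}, any initial estimate with average error $O_p(\eta)$ would give the same rate as the identity link.

\appendix

\section{Auxiliary Lemmas and Proofs}

\subsection{Factor Perturbation}\label{app:svd}

Call an $N\times J$ matrix $A$ of fixed rank $k$ \emph{regular} if $A=O(1)$ and $\sigma_k(A)\gtrsim\sqrt{NJ}$. Its standard factors satisfy $X=\sqrt N\,AV\Sigma^{-1}$ and $W=A^\top X/N$, so both are $O(1)$ by the Cauchy--Schwarz inequality. Also $\sigma_k(W)\gtrsim\sqrt J$. This subsection does not use $J\le N$, so it applies equally to transposes.

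\begin{lemma}\label{lem:svd}
Let $A$ be regular, with standard factors $X,W$. Let $\|E\|\lesssim\epsilon\sqrt{NJ}$ with $\epsilon=o(1)$, and let $\wh X,\wh W$ be the standard factors of $\SVD_k(A+E)$. There are $\Omega\in\OO_k$ and $G\in\R^{J\times k}$ with $\|G\|\lesssim J^{-1/2}$ such that
\begin{equation}\label{eq:svd}
\wh X\Omega=X+EG\Omega+O(\epsilon),\qquad\text{and so}\qquad\|\wh X\Omega-X\|_F\lesssim\epsilon\sqrt N .
\end{equation}
If $E=O(\epsilon)$, then $\wh X\Omega=X+O(\epsilon)$, $\wh W\Omega=W+O(\epsilon)$ and $\SVD_k(A+E)=A+O(\epsilon)$.
\end{lemma}

\begin{proof}
Write $\SVD_k(A+E)=\wh U\wh\Sigma\wh V^\top$ and put $G=\sqrt N\,\wh V\wh\Sigma^{-1}$. Weyl's inequality gives $\|G\|\lesssim J^{-1/2}$. With $H=W^\top G$,
\[
\wh X=(A+E)G=XH+EG .
\]
Both $X/\sqrt N$ and $\wh X/\sqrt N$ are isometries, and $\|EG\|\lesssim\epsilon\sqrt N$. Hence $\|Hv\|=1+O(\epsilon)$ for every unit vector $v$. By the polar decomposition, $H\Omega=I+O(\epsilon)$ for some $\Omega\in\OO_k$, which gives \eqref{eq:svd}. If $E=O(\epsilon)$, then $EG=O(\epsilon)$ by Cauchy--Schwarz. So $\wh X\Omega=X+O(\epsilon)$ and $\wh W\Omega=(A+E)^\top\wh X\Omega/N=W+O(\epsilon)$. Multiplying these gives the last claim.
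\end{proof}

\subsection{Stochastic Bounds}

From now on $E=(e_{ij})=Y-f(M^*)$.

\begin{lemma}\label{lem:noise}
Let Assumptions 1.1 and 1.2 hold, and let $\cA$ and $\cB$ be deterministic $O(1)$ matrices with $K+2$ columns. Then
\[
\|E\|=O_p(\sqrt N),\qquad\|E\|_{2\to\infty}=O_p(\sqrt J),\qquad\|E\cA/J\|_{\max}+\|E^\top\cB/N\|_{\max}=O_p(\eta).
\]
\end{lemma}

\begin{proof}
The unipartite diagonal $-f(\tau_0)I$ is bounded and does not affect the claims, so set it to zero. Then $E$ is a sum of at most two matrices with independent centered entries, and it suffices to treat one such matrix. Theorem 2 of \citet{latala} states that
\[
\EE\|E\|\lesssim\max_i\Bigl(\sum_j\EE e_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\EE e_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\EE e_{ij}^4\Bigr)^{1/4},
\]
which gives the first bound.

For independent centered $z_1,\dots,z_n$ and fixed $s\ge2$, the Marcinkiewicz--Zygmund inequality gives $\EE|\sum_jz_j|^s\lesssim n^{s/2}\max_j\EE|z_j|^s$ \citep[Section 10.3]{ct}. With $z_j=e_{ij}^2-\EE e_{ij}^2$ we get $\Pr(\sum_jz_j>J)\lesssim J^{-s/2}$. For large $s$, a union bound over the $N=J^{O(1)}$ rows gives the second bound.

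If the $z_j$ have bounded sub-exponential norms, Bernstein's inequality gives $\Pr(|\sum_jz_j|>nt)\le2e^{-cnt^2}$ for $0\le t\le1$ \citep[Theorem 2.8.2]{vershynin}. Take $t$ to be a large multiple of $\eta$. A union bound over the entries of $E\cA$ and $E^\top\cB$ gives the third bound.
\end{proof}

To prove an $O_p$ statement, we always restrict to an event, of probability arbitrarily close to one, on which the available $O_p$ bounds hold with fixed constants. The rest of each argument is deterministic.

\subsection{Solutions to the Estimating Equations}

Under Assumption~\ref{as:1}, $M^{*\top}$ is regular of rank $K+2$. Let $\cA$ and $\cB$ be its standard factors, with rows $\alpha_j$ and $\beta_i$. Then $M^*=\cB\cA^\top$, both factors are $O(1)$, and the eigenvalues of $\cA^\top\cA/J$ and $\cB^\top\cB/N$ are bounded away from zero. As in CCZ, the projection radius satisfies $C\ge\|\cA\|_{2\to\infty}$.

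\begin{lemma}\label{lem:refine}
Suppose that Assumption~\ref{as:1} holds, that the bounds of Lemma~\ref{lem:noise} hold with fixed constants, and that $\eta\le\epsilon=o(1)$. Let $\wh\cA=O(1)$ be any matrix, possibly depending on the data, with $\|\wh\cA\Omega-\cA\|_F\lesssim\epsilon\sqrt J$ for some $\Omega\in\OO_{K+2}$. Then the equations \eqref{eq:refine} have unique solutions, and $\wt\cB\wt\cA^\top=M^*+O(\epsilon)$. For unipartite data this holds with or without the terms $i=j$.
\end{lemma}

\begin{proof}
Rotating $\wh\cA$ rotates $\wt\cB$ and $\wt\cA$ in the same way, so assume $\Omega=I$. Let $g'=f$. The $i$th row equation says that $\wt\beta_i$ is a stationary point of
\[
L(\beta)=\frac1J\sum_j\{g(\wh\alpha_j^\top\beta)-y_{ij}\wh\alpha_j^\top\beta\},
\qquad\text{where}\qquad
\nabla^2L(\beta)=\frac1J\sum_jf'(\wh\alpha_j^\top\beta)\wh\alpha_j\wh\alpha_j^\top .
\]
We have $J^{-1}\sum_j\wh\alpha_j\wh\alpha_j^\top=\cA^\top\cA/J+o(1)$, even with one term omitted. So $L$ is strictly convex, and $\nabla^2L\succeq2cI$ on the unit ball around $\beta_i$ for a constant $c>0$. Moreover,
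\[
\nabla L(\beta_i)=\frac1J\sum_j\{f(\wh\alpha_j^\top\beta_i)-f(\alpha_j^\top\beta_i)\}\wh\alpha_j-\frac1J\sum_je_{ij}(\wh\alpha_j-\alpha_j)-\frac1J\sum_je_{ij}\alpha_j=O(\epsilon).
\]
Indeed, the first two terms are $O(\epsilon)$ by Cauchy--Schwarz, since $f$ is locally Lipschitz and $\|E\|_{2\to\infty}\lesssim\sqrt J$. The last is $O(\eta)$ by Lemma~\ref{lem:noise}, a diagonal term contributing only $O(1/J)$.

Thus $L(\beta_i+v)-L(\beta_i)\ge c\|v\|^2-O(\epsilon)\|v\|$ for $\|v\|\le1$. This is positive on a sphere of radius $O(\epsilon)$, so $L$ has a stationary point inside that sphere, and by strict convexity it has no other. Hence $\wt\cB=\cB+O(\epsilon)$.

In particular, $\wt\cB=O(1)$ and $\|\wt\cB-\cB\|_F\lesssim\epsilon\sqrt N$. The columns of $E$ have norm at most $\|E\|\lesssim\sqrt N$. The same argument therefore applies to the column equations and gives $\wt\cA=\cA+O(\epsilon)$. Multiplying the two estimates finishes the proof.
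\end{proof}

\section{Proofs for Spectral Denoising}

\subsection{Identity Link}

\begin{proof}[Proof of Theorem~\ref{thm:svd}(1)]
Clipping does not increase the error of any entry, so consider $\SVD_{K+2}(Y)-M^*$. Its rank is at most $2K+4$, and its spectral norm is at most $\sigma_{K+3}(Y)+\|E\|\le2\|E\|\lesssim\sqrt N$. This gives the first bound.

Let $\wh\cA,\wh\cB$ be the standard factors of $\SVD_{K+2}(Y^\top)$. Apply \eqref{eq:svd} to $M^{*\top}+E^\top$ with $\epsilon=\eta$. It gives $\|\wh\cA\Omega-\cA\|_F\lesssim\eta\sqrt J$, and also $\wh\cA=O(1)$ because $\|E^\top G\|\lesssim1$. The residual of a truncated SVD satisfies
\[
(Y-\wh\cB\wh\cA^\top)\wh\cA=0,\qquad(Y-\wh\cB\wh\cA^\top)^\top\wh\cB=0 .
\]
So $\wt\cB=\wh\cB$ and $\wt\cA=\wh\cA$ solve \eqref{eq:refine} with all terms included. Lemma~\ref{lem:refine} gives $\SVD_{K+2}(Y)=M^*+O(\eta)$.
\end{proof}

\subsection{Nonlinear Link}

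We use the following case of Theorem 3.4 of \citet{chatterjee}. If an $N\times J$ matrix with $J\le N$ has independent centered entries, bounded by $1$ in absolute value and of variance at most $1/4$, then its spectral norm is at most $1.005\sqrt N$ with probability tending to one. The same holds for a symmetric matrix with such entries on and above the diagonal.

\begin{proof}[Proof of Theorem~\ref{thm:svd}(2)]
Put $P=\EE\bar Y$, $\wh P=\SVD_{\wt r}(\bar Y)$ and $P^*=f(M^*)-a_{NJ}\one\one^\top$. The entries of $\bar Y$ lie in $[0,R]$, so we may assume $\|\bar Y-P\|\le1.005R\sqrt N$. Also
\begin{equation}\label{eq:bias}
\|P-P^*\|_\av\le r+R/\sqrt J\le r+\min\{\delta,R\},
\end{equation}
where $R/\sqrt J$ accounts for the unipartite diagonal.

The points $\theta_1^*,\dots,\theta_N^*$ occupy $k\lesssim\delta^{-K}$ cubes of a grid of mesh $\delta$. Choose one of the points in each occupied cube, and replace each row of $P^*$ by the row of the chosen point in its cube. Every entry changes by $O(\delta)$. The resulting matrix $B$ has rank at most $k$, and $\|P-B\|_\av\lesssim\delta+r$.

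If $\sigma_l(\bar Y)\ge1.01R\sqrt N$, then $\sigma_l(P)\ge0.005R\sqrt N$. Since $\sum_{l>k}\sigma_l(P)^2\le\|P-B\|_F^2$, it follows that
\[
\wt r\,R^2N\lesssim kR^2N+\|P-B\|_F^2 .
\]
The matrix $\wh P-P$ has spectral norm at most $3R\sqrt N$. It differs by $B-P$ from $\wh P-B$, which has rank at most $\wt r+k$. By Eckart--Young,
\[
\|\wh P-P\|_F^2\le9(\wt r+k)R^2N+\|P-B\|_F^2\lesssim kR^2N+\|P-B\|_F^2 .
\]
As $kR^2/J\lesssim\delta^2$, this gives $\|\wh P-P\|_\av\lesssim\delta+r$. Trivially, also $\|\wh P-P\|_\av\le2R$. Combine these bounds with \eqref{eq:bias}. The theorem follows because $f^{-1}\circ\cP_{[f(-C),f(C)]}$ is Lipschitz and maps $f(m_{ij}^*)$ to $m_{ij}^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trunc}]
The means of the responses are bounded and lie in $[\inf\mathcal Y,\sup\mathcal Y]$, so $0<R\le2\kappa\log J$. The sub-exponential tails give $r\le\max_{i,j}\EE(|y_{ij}|-\kappa\log J)_+\lesssim J^{-c\kappa}$ for a constant $c>0$. Take $c\kappa\ge1/(K+2)$ and apply Theorem~\ref{thm:svd}(2). If $\mathcal Y$ is uniformly bounded, the levels are $\inf\mathcal Y$ and $\sup\mathcal Y$, so $R\lesssim1$ and $r=0$.
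\end{proof}

\section{Proofs for One-Step Refinement}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Let $\epsilon=e_{NJ}+\eta$. Applied to the transposes of $M^*$ and $M^{\rm init}$, \eqref{eq:svd} gives $\|\sqrt J\,\wh V\Omega-\cA\|_F\lesssim\epsilon\sqrt J$. Projection onto the ball of radius $C$ commutes with $\Omega$ and does not increase the distance to any row of $\cA$. So $\wh\cA$ satisfies the hypotheses of Lemma~\ref{lem:refine}. The solutions are therefore unique, and $\wt\cB\wt\cA^\top=M^*+O(\epsilon)$. For unipartite data, symmetrization preserves this bound, and so does rank truncation, by the last claim of Lemma~\ref{lem:svd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signal}]
For the identity link this is Theorem~\ref{thm:svd}(1). Otherwise combine Corollary~\ref{cor:trunc} with Theorem~\ref{thm:refine}, noting that $\eta\lesssim J^{-1/(K+2)}$.
\end{proof}

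\section{Proofs for Configuration Recovery}

In both theorems, $M_c^*$ is regular of rank $K$ and $\wh M_c=M_c^*+O(\xi)$. So all the conclusions of Lemma~\ref{lem:svd} hold with $\epsilon=\xi$.

\subsection{Unipartite Configuration Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Here $M_c^*=\Theta^*\Theta^{*\top}$. By Weyl's inequality, $K$ eigenvalues of $\wh M_c$ are positive and of order $N$, and the others are $o(N)$. Hence $\wh\Theta\wh\Theta^\top=\SVD_K(\wh M_c)$, and Lemma~\ref{lem:svd} gives
\[
\wh\Theta\wh\Theta^\top=\Theta^*\Theta^{*\top}+O(\xi),\qquad\wh X\Omega=X+O(\xi).
\]
Write $\Theta^*=XT$ and $\wh\Theta=\wh X\Omega\wh T$ with $K\times K$ matrices $T$ and $\wh T$. Since $T^\top T=\Theta^{*\top}\Theta^*/N$, both $T$ and $T^{-1}$ are $O(1)$. Moreover,
\[
\wh T\wh T^\top=N^{-2}(\wh X\Omega)^\top\wh\Theta\wh\Theta^\top(\wh X\Omega)=TT^\top+O(\xi).
\]
The singular values of $T^{-1}\wh T$ are therefore $1+O(\xi)$, so $\wh T=TQ+O(\xi)$ for some $Q\in\OO_K$. Thus $\wh\Theta=\Theta^*Q+O(\xi)$.
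\end{proof}

\subsection{Bipartite Configuration Recovery}\label{app:bi}

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
Lemma~\ref{lem:svd} gives $\wh Z\Omega=Z^*+O(\xi)$. Replacing $\wh Z$ by $\wh Z\Omega$ and $F$ by $\Omega^\top F$ preserves $\Gamma$ and every induced configuration. We may therefore assume $\wh Z=Z^*+O(\xi)$. Whenever $\gamma\in\Gamma$ and $F^{-1}=O(1)$, all the points involved are bounded, and so
\begin{equation}\label{eq:plug}
\Theta(\gamma;\wh Z)=\Theta(\gamma;Z^*)+O(\xi),\qquad M(\gamma;\wh Z)=M(\gamma;Z^*)+O(\xi).
\end{equation}

\textbf{Existence and localization.}
For both $Z=Z^*$ and $Z=\wh Z$, the block $W$ has centered columns and $\sigma_K(W)\gtrsim\sqrt J$. The centroid of a point set minimizes the mean squared distance to it. Hence, for every $\gamma\in\Gamma$,
\begin{equation}\label{eq:coercive}
\|F^{-1}\|^2\lesssim\frac1J\|WF^{-\top}\|_F^2\le\frac1{NJ}\sum_{i,j}\|\theta_i-\theta_{N+j}\|^2\le C+\|M(\gamma;Z)\|_\av .
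\end{equation}
Taking $(\gamma,Z)=(\gamma_0,Z^*)$ shows that $F_0^{-1}=O(1)$. By \eqref{eq:plug}, the objective in \eqref{eq:opt} is $O(\xi)$ at $\gamma_0$. On the set of $\gamma\in\Gamma$ where the objective is no larger than at $\gamma_0$, \eqref{eq:coercive} gives $F^{-1}=O(1)$. This set is therefore compact, and the minimum is attained. For any minimizer, \eqref{eq:plug} yields
\begin{equation}\label{eq:fit}
\|M(\wh\gamma;Z^*)-M^*\|_\av\lesssim\xi .
\end{equation}
As $\xi^2=o(c_{NJ})$, Assumption 2.3 places $\wh\gamma$ within distance $\rho_{NJ}$ of the orbit $\gamma_0\OO_K$.

\textbf{The nearest rotation.}
Choose $Q\in\OO_K$ to minimize the norm of $h=\wh\gamma Q-\gamma_0$, so that $\|h\|\le\rho_{NJ}$. The point $\wh\gamma Q$ need not lie in $\Gamma$. For a skew-symmetric $S$, consider the curve $t\mapsto\gamma_0e^{tS}$. Its distance to $\wh\gamma Q$ is smallest at $t=0$, and $M(\cdot\,;Z^*)$ is constant along it by \eqref{eq:action}. Differentiating at $t=0$, we find that the space
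\[
\mathcal T=\{(0,F_0S,S^\top b_0):S^\top=-S\}
\]
is orthogonal to $h$ and is annihilated by $D$. Since $F_0$ is invertible, $\dim\mathcal T^\perp=K^2+K+1-K(K-1)/2=p$. The restriction of $D$ to $\mathcal T^\perp$ thus has singular values $\sigma_1(D),\dots,\sigma_p(D)$, and
\[
\|Dh\|\ge\sigma_p(D)\|h\|\gtrsim q_{NJ}\|h\| .
\]

On a ball of fixed radius around $\gamma_0$, $F^{-1}$ is bounded. There the entries of $\Theta(\gamma;Z^*)$ and $M(\gamma;Z^*)$ have bounded first and second derivatives. In particular, $\nu:=q_{NJ}/\sqrt{NJ}\lesssim1$, and $\|h\|=o(\nu)=o(1)$. Since $M(\gamma_0+h;Z^*)=M(\wh\gamma;Z^*)$, Taylor's theorem and \eqref{eq:fit} give
\[
\nu\|h\|\lesssim\|Dh\|/\sqrt{NJ}\lesssim\xi+\|h\|^2 .
\]
The last term is $o(\nu\|h\|)$, so $\|h\|\lesssim\xi/\nu$. Finally, by \eqref{eq:plug} and \eqref{eq:action},
\[
\Theta(\wh\gamma;\wh Z)Q=\Theta(\gamma_0+h;Z^*)+O(\xi)=\Theta^*+O(\xi/\nu).\qedhere
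\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
By Corollary~\ref{cor:signal}, $\|\wh M-M^*\|_{\max}\lesssim\delta_{NJ}=o(1)$ on an event of probability arbitrarily close to one. For unipartite data, the last rank truncation defining $\wh M$ is applied to a symmetric matrix within $o(N)$ of $M^*$ in spectral norm. That truncation is unique by Weyl's inequality, so $\wh M$ is symmetric. Now apply Theorem~\ref{thm:uni} or Theorem~\ref{thm:bi} with $\xi$ a constant multiple of $\delta_{NJ}$.
\end{proof}

\end{document}
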